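# The Worst-Case Complexity of LSEMINK: A Sharp Exponent for Log-Sum-Exp Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case complexity exponent of LSEMINK, the modified Newton-Krylov method of Kan, Nagy, and Ruthotto, on the log-sum-exp smoothing of a maximum of affine functions. Let $\eta$ be the smoothing parameter, let the linear model have norm at most one, and let the initial guess lie within unit distance of a minimizer. Suppose that the method runs in exact arithmetic with Armijo parameter $0<\gamma<1/2$, and that its conjugate gradient solver stops after $r\ge 2$ steps or at relative residual $0<\tau\le 1/2$. We show that reaching accuracy $\eta$ takes $\eta^{-2-\alpha+o(1)}$ iterations in the worst case as $\eta\to0$. The number $\alpha$ is given by an explicit scalar maximization and lies between $(q-1)/\gamma$ and $q/\gamma$, where $q=\sqrt{1+(r-1)/\tau^2}$. Thus the complexity is polynomial and independent of the dimension and conditioning, but its degree grows without bound as the inner tolerance is tightened. For the published settings $r=20$ and $\tau=10^{-3}$, the degree exceeds $8700$, whereas gradient descent needs $O(\eta^{-2})$ iterations. The lower bound holds for linear models with orthonormal columns and $O(\log(1/\eta))$ rows.

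## 1. Introduction

Our subject is the problem

$$
\min_{x\in\mathbb R^n} f(x)=\eta\log\left(\mathbf 1_m^\top\exp\big((Jx+b)/\eta\big)\right), \tag{1.1}
$$

where $J\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ define a linear model and $\eta>0$. It is the convex form of an unconstrained geometric program. It is also the standard smoothing of $\max(Jx+b)$, from which $f$ differs by at most $\eta\log m$ [12], so $\eta$ is a natural target accuracy. If $p$ denotes the softmax of $(Jx+b)/\eta$, then

$$
\nabla f(x)=J^\top p,\qquad \nabla^2 f(x)=\frac1\eta J^\top\big(\operatorname{diag}(p)-pp^\top\big)J\preceq M:=\frac1\eta J^\top J .
$$

All norms below are Euclidean or spectral. We call an instance *normalized* if $\|J\|\le1$ and the initial guess is within distance one of a minimizer.

Several methods have guarantees on normalized instances that depend on $\eta$ alone. Gradient descent with step size $\eta$ reaches accuracy $\eta$ in $O(\eta^{-2})$ iterations, and its accelerated version needs $O(\eta^{-1})$ [12]. The ball acceleration scheme of Carmon et al. [2] needs $\tilde O(\eta^{-2/3})$ linear solves with matrices $\nabla^2f+\beta M$. However, these schemes differ considerably from the line search truncated Newton methods [4] that are common in large-scale computing.

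LSEMINK, proposed by Kan, Nagy, and Ruthotto [9], is a method of the latter kind. It applies a few conjugate gradient (CG) steps to a system with matrix $\nabla^2f+\beta M$ and adapts $\beta$ through an Armijo test. Its authors show convergence whenever a minimizer exists, and they report robust behavior on (1.1) for small $\eta$. They do not give a rate.

Rates for related Newton-type methods are usually stated in terms of the size of the initial sublevel set. Examples are the analysis of inexact quadratic models by Lee and Wright [10] and Doikov's analysis of the basic gradient-regularized Newton method [6]. On normalized instances that set can be arbitrarily large, so bounds of this form give no uniform guarantee. Lower bounds based on Krylov subspaces, such as the recent one in [14], do not settle the matter either. They apply to accelerated methods as well, and hence cannot show that a Newton-Krylov method is slower than gradient descent.

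In this paper, we find the exact exponent. Let $T(\eta)$ be the largest number of iterations that LSEMINK needs to reach $f(x_i)-\min f\le\eta$ on a normalized instance of any size. For a CG iteration limit $r\ge2$, a CG tolerance $0<\tau\le1/2$, an Armijo parameter $0<\gamma<1/2$, and any fixed initial shift, we prove that in exact arithmetic

$$
\lim_{\eta\to0}\frac{\log T(\eta)}{\log(1/\eta)}=2+\alpha,\qquad \frac{q-1}{\gamma}\le\alpha\le\frac q\gamma,\qquad q=\sqrt{1+\frac{r-1}{\tau^2}}, \tag{1.2}
$$

with $\alpha$ defined in (2.3). The convergence theorem of [9] can therefore be made quantitative, with this exponent and no smaller one. To our knowledge, neither half of (1.2) was known for LSEMINK or another truncated Newton method.

The reason for (1.2) is that the CG stopping rule limits the angle between the step and the negative gradient. This in turn limits how quickly the iterates can move away from the minimizer while the objective decreases. Our example moves away at nearly the largest possible rate, along a spiral in many dimensions. It then enters a valley in which restarted CG stalls.

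The proofs use several earlier ideas. The CG identities are due to Hestenes and Stiefel [8], and Lemma 4.2 is a form of the known fact that CG convergence curves can be prescribed [8, 11]. The two-step cycle in Lemma 4.4 goes back to Akaike [1] and Forsythe [7]. Fitting an objective to a planned sequence of iterates is a standard source of worst cases [3, 13]. A monotone product of an error and a norm, as in Lemma 3.4, appears in the analysis of greedy approximation [5]. Our contributions are the sharp bound on the growth of the distance, the spiral that attains it, and the realization of that spiral by a log-sum-exp function.

Section 2 recalls the method and defines $\alpha$. Sections 3 and 4 prove the upper and lower bounds, which together give (1.2). Section 5 discusses their scope.

## 2. LSEMINK

At an iterate $x$, LSEMINK approximately solves $A\Delta=-g$, where $g=\nabla f(x)$ and $A=\nabla^2f(x)+\beta M$. The matrix $M$ is the row space shift of [9] for one linear model $J/\eta$ with weight $\eta$. The solver is unpreconditioned CG started at zero. That is, $z_0=d_0=-g$ and

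$$
a_j=\frac{\|z_j\|^2}{d_j^\top Ad_j},\qquad z_{j+1}=z_j-a_jAd_j,\qquad d_{j+1}=z_{j+1}+\frac{\|z_{j+1}\|^2}{\|z_j\|^2}d_j. \tag{2.1}
$$

It stops at the first $k$ for which $\|z_k\|<\tau\|g\|$ or $k=r$, and it returns $\Delta=\sum_{j<k}a_jd_j$. In [9], $r$ and $\tau$ are called kmaxiter and ktol.

We use the following classical facts [8], which hold as long as the denominators in (2.1) are nonzero. The residuals $z_j$ are mutually orthogonal, and $z_k=-g-A\Delta$ is orthogonal to the Krylov subspace $\mathcal K_k(A,g)$, which contains $\Delta$. No breakdown occurs in LSEMINK, because $g\in\operatorname{col}(M)=\operatorname{col}(A)$.

> **Algorithm 1.** LSEMINK [9]. Given $x_0$ and $\beta_0>0$, repeat for $i=0,1,\dots$ while $\nabla f(x_i)\ne0$:
>
> 1. Compute $\Delta$ by CG with $g=\nabla f(x_i)$ and $A=\nabla^2f(x_i)+\beta_iM$.
> 2. If $f(x_i+\Delta)<f(x_i)+\gamma g^\top\Delta$, set $x_{i+1}=x_i+\Delta$. Otherwise double $\beta_i$ and return to step 1.
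> 3. Set $\beta_{i+1}=\beta_i/2$ if the first trial was accepted, and $\beta_{i+1}=\beta_i$ otherwise.

We omit the outer stopping tolerances, since we count iterations until a given accuracy is reached. Throughout the paper, arithmetic is exact, $\beta_0$ denotes the input value, and

$$
r\ge2,\qquad 0<\tau\le\tfrac12,\qquad 0<\gamma<\tfrac12,\qquad\beta_0>0. \tag{2.2}
$$

The number $q$ in (1.2) then exceeds $2$. We define

$$
\rho_q(t)=\frac{qt+\sqrt{4-4t+q^2t^2}}{2},\qquad 
\alpha=\sup_{0<t<1/\gamma}\ \frac{2\log\rho_q(t)}{-\log(1-\gamma t)}. \tag{2.3}
$$

Note that $\rho=\rho_q(t)$ satisfies

$$
\rho-\frac{1-t}{\rho}=qt. \tag{2.4}
$$

## 3. Proof of the Upper Bound

Let $x_*$ be a minimizer of $f$, and write $\epsilon_i=f(x_i)-f(x_*)$ and $R_i=\|x_i-x_*\|$. This section establishes the following rate.

**Theorem 3.1.** *Assume (2.2), and let $B=1+\max\{\beta_0,2\}$. If $f$ has a minimizer, then every iterate of LSEMINK with $\epsilon_i>0$ satisfies*

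$$
i\le B\,\frac{\|M\|R_0^2}{\epsilon_i}\left(\frac{\epsilon_0}{\epsilon_i}\right)^{\alpha}. \tag{3.1}
$$

*In particular, $T(\eta)\le\lceil B\eta^{-2-\alpha}\rceil$.*

The proof of (3.1) uses only $0\preceq\nabla^2f\preceq M$ and $\nabla f\in\operatorname{col}(M)$. It therefore also covers the positively weighted sums of log-sum-exp functions treated in [9]. It rests on three lemmas.

**Lemma 3.2 (Size of the Exponent).** *We have $(q-1)/\gamma\le\alpha\le q/\gamma$. The supremum in (2.3) is unchanged if it is restricted to $0<t<2$.*

*Proof.* The square root in (2.3) is at least $\sqrt{4-4/q^2}\ge\sqrt3$. Hence $2\rho_q'\ge q-2/\sqrt3>0$, and $u=\log\rho_q(t)$ increases from $0$. By (2.4),

$$
t=\frac{2\sinh u}{q-\exp(-u)}\ge\frac{2u}{q}.
$$

Since $-\log(1-\gamma t)\ge\gamma t$, we obtain $\alpha\le q/\gamma$. Letting $t\to0$ gives $\alpha\ge(q-1)/\gamma$.

For $t\ge2$ we have $u\ge\log(2+\sqrt3)$, and so

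$$
\frac{d}{du}\log\frac ut=\frac1u+\frac1{q\exp(u)-1}-\coth u<0.76+0.16-1<0.
$$

The function $t/(-\log(1-\gamma t))$ is also decreasing. Thus the quotient in (2.3) decreases on $[2,1/\gamma)$, and the last claim follows by continuity. ∎

**Lemma 3.3 (Angle of the Update).** *Let $\Delta$ be a trial step of LSEMINK and let $P=-g^\top\Delta$. Then*

$$
P=\Delta^\top A\Delta\ge\frac{\|g\|^2}{\|A\|},\qquad \|g\|\,\|\Delta\|\le qP .
$$

*Proof.* The equality holds because $z_k\perp\Delta$. From (2.1),

$$
d_j=\|z_j\|^2\sum_{l\le j}\frac{z_l}{\|z_l\|^2},\qquad 
\Delta=\sum_{l<k}E_l\frac{z_l}{\|z_l\|^2},\qquad E_l=\sum_{j=l}^{k-1}a_j\|z_j\|^2. \tag{3.2}
$$

Orthogonality gives $P=E_0\ge a_0\|g\|^2\ge\|g\|^2/\|A\|$. For $1\le l<k$ the solver did not stop, so $\|z_l\|\ge\tau\|g\|$. Since $0<E_l\le P$ and $k\le r$,

$$
\|\Delta\|^2=\sum_{l<k}\frac{E_l^2}{\|z_l\|^2}\le\frac{P^2}{\|g\|^2}\left(1+\frac{r-1}{\tau^2}\right).\qquad∎
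$$

**Lemma 3.4 (Distance to the Minimizer).** *The sequence $R_i^2\epsilon_i^{\alpha}$ is nonincreasing.*

*Proof.* Let $\Delta$ be the step accepted at $x_i$. Set $E=g^\top(x_i-x_*)$ and $t=P/E$. Convexity gives $E\ge\epsilon_i>0$, so the Armijo test implies

$$
0\le\epsilon_{i+1}<\epsilon_i-\gamma tE\le(1-\gamma t)\epsilon_i .
$$

In particular, $0<t<1/\gamma$. Next, write

$$
x_{i+1}-x_*=Q(x_i-x_*),\qquad Q=I+\Delta g^\top/E .
$$

Take a plane containing $g$ and $\Delta$, adding a dummy coordinate if $n=1$. The matrix $Q$ is the identity on its orthogonal complement. On the plane, $Q$ has determinant $1-t$ and squared Frobenius norm $2-2t+s^2$, where $s=\|g\|\|\Delta\|/E$. The sum and the difference of its two singular values are therefore $\sqrt{4-4t+s^2}$ and $s$, in some order.

Lemma 3.3 gives $s\le qt$, and hence $\|Q\|\le\rho_q(t)$. The claim follows because $\rho_q(t)^2(1-\gamma t)^\alpha\le1$ by (2.3). ∎

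*Proof of Theorem 3.1.* A trial step with $\beta\ge1$ satisfies $\Delta^\top M\Delta\le\Delta^\top A\Delta=P$. Therefore

$$
f(x+\Delta)\le f(x)-P+\tfrac12\Delta^\top M\Delta\le f(x)-\tfrac12P,
$$

and the step is accepted. Consequently, no shift exceeds $\max\{\beta_0,2\}$, and $\|A\|\le B\|M\|$.

Convexity gives $\|\nabla f(x_j)\|\ge\epsilon_j/R_j$. By Lemmas 3.3 and 3.4,

$$
\epsilon_j-\epsilon_{j+1}\ge\frac{\gamma\,\epsilon_j^2}{B\|M\|R_j^2}\ge\frac{\gamma\,\epsilon_j^{2+\alpha}}{B\|M\|R_0^2\epsilon_0^\alpha}.
$$

Lemma 3.2 shows that $(1+\alpha)\gamma\ge1$. Thus, for $j<i$,

$$
\epsilon_{j+1}^{-1-\alpha}-\epsilon_j^{-1-\alpha}\ge(1+\alpha)\,\epsilon_j^{-2-\alpha}(\epsilon_j-\epsilon_{j+1})\ge\frac1{B\|M\|R_0^2\epsilon_0^\alpha}.
$$

Summing over $j$ proves (3.1). On a normalized instance, $\|M\|\le1/\eta$, $R_0\le1$, and $\|\nabla f\|\le1$, so that $\epsilon_0\le1$. Hence $\epsilon_i>\eta$ implies $i<B\eta^{-2-\alpha}$. ∎

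## 4. Proof of the Lower Bound

The exponent in Theorem 3.1 cannot be reduced, even when the linear model is perfectly conditioned.

**Theorem 4.1.** *Fix parameters satisfying (2.2), and let $0<\alpha'<\alpha$. For every sufficiently small $\eta$ there is a problem (1.1) with $J^\top J=I$, with $m,n=O(\log(1/\eta))$, and with minimizer $0$, for which the following holds. For all $x_0$ in a nonempty open subset of the unit ball, the iterates of LSEMINK satisfy*

$$
f(x_i)-f(0)>\eta\qquad\text{for all } i\le\eta^{-2-\alpha'}.
$$

*No trial step is rejected during these iterations.*

The run that we construct has three stages. A warm-up makes the shift small, a spiral carries the iterates away from the minimizer, and a valley delays their return. Section 4.1 prepares the ingredients, Section 4.2 defines the problem, and Section 4.3 analyzes the run.

### 4.1. Ingredients

We begin with a converse to Lemma 3.3.

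**Lemma 4.2 (Prescribed Update).** *Let $g$ and $\Delta$ lie in a subspace $V$ of dimension $r$. Suppose that $P=-g^\top\Delta$ satisfies $0<P<\|g\|\|\Delta\|<qP$. Then there is a symmetric matrix $A$, positive definite on $V$ and zero on $V^\perp$, for which CG takes $r$ steps, has $\|z_l\|>\tau\|g\|$ for all $l<r$, and returns $\Delta$.*

*Proof.* Write $\Delta=-Pg/\|g\|^2+w$ with $w\perp g$. The hypothesis says that

$$
0<\|w\|<\frac{\sqrt{r-1}\,P}{\tau\|g\|}.
$$

Choose $P=E_0>E_1>\dots>E_{r-1}>E_r=0$, with $E_{r-1}$ so close to $P$ that

$$
\ell:=\frac{(E_1^2+\dots+E_{r-1}^2)^{1/2}}{\|w\|}>\tau\|g\|.
$$

Let $z_1,\dots,z_{r-1}$ be an orthogonal basis of $V\cap g^\perp$ whose vectors have length $\ell$. Then $\sum_{l=1}^{r-1}E_lz_l/\ell^2$ has norm $\|w\|$. After an orthogonal transformation of the basis, it equals $w$. Set $z_0=-g$, $z_r=0$, and

$$
A=\sum_{j<r}\frac{(z_j-z_{j+1})(z_j-z_{j+1})^\top}{E_j-E_{j+1}}.
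$$

This matrix is positive definite on $V$ and zero on $V^\perp$.

Define $d_j$ by (3.2), and let $a_j=(E_j-E_{j+1})/\|z_j\|^2$. The product $(z_l-z_{l+1})^\top d_j$ equals $\|z_j\|^2$ if $l=j$ and vanishes otherwise. Hence $a_jAd_j=z_j-z_{j+1}$ and $a_jd_j^\top Ad_j=\|z_j\|^2$. These quantities therefore satisfy (2.1), and by (3.2) the output is $\Delta$. ∎

By Lemma 3.2 and continuity, we can fix $t\in(0,2)$, $q'\in(2,q)$, and $\gamma'\in(\gamma,1/2)$ such that

$$
\rho:=\rho_{q'}(t)>1,\qquad\theta:=1-\gamma't\in(0,1),\qquad\frac{2\log\rho}{-\log\theta}>\alpha'. \tag{4.1}
$$

Write $G_j=(\theta/\rho)^j$. The next lemma provides points $y_j$ of norm $\rho^j$ at which a convex function vanishing at the origin can take the values $\theta^j$. From here on, $c$, $C$, and the constants in $O(\cdot)$ are positive and may depend on the fixed parameters, but not on the integer $K$.

**Lemma 4.3 (Expanding Spiral).** *There are constants $\kappa_0,\mu\in(0,1)$ with the following property. For every $K$ there are unit vectors $u_0,\dots,u_{K+1}\in\mathbb R^{K+2}$ with $u_j^\top u_{j+1}=\kappa_0$ such that*

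$$
y_j=\rho^ju_j,\qquad h_j=G_j\,\frac{\rho u_j-u_{j+1}}{\rho-\kappa_0}
$$

*satisfy, for $0\le j\le K$ and $0\le k\le K+1$,*

$$
h_j^\top y_j=\theta^j,\qquad h_j^\top(y_{j+1}-y_j)=-t\theta^j,\qquad\|h_j\|\,\|y_{j+1}-y_j\|=q't\theta^j, \tag{4.2}
$$

$$
h_j^\top y_k\le\mu\theta^k\quad\text{if }k\ne j, \tag{4.3}
$$

$$
|a^\top u_k|\le C\|a\|\,G_k/G_j\quad\text{if }a\in\operatorname{span}(u_j,u_{j+1}). \tag{4.4}
$$

*Proof.* The function $\psi(s)=\rho(\rho s-1)/(\rho-s)$ increases on $[0,1]$ from $-1$ to $\rho$. Since $-1<1-t<\theta<\rho$, there are numbers $0<\kappa_0<\kappa<1$ with

$$
\psi(\kappa_0)=1-t,\qquad\psi(\kappa)=\theta .
$$

Let $\nu=\kappa_0/\kappa$. The Gaussian kernel matrix $[\kappa^{(j-k)^2}]$ is positive semidefinite. Hence $\nu[\kappa^{(j-k)^2}]+(1-\nu)I$ is the Gram matrix of unit vectors $u_j$, and

$$
u_j^\top u_k=\nu\kappa^{(j-k)^2}\quad\text{for }j\ne k.
$$

We have $h_j^\top y_j=\theta^j$ and $h_j^\top y_{j+1}=\psi(\kappa_0)\theta^j=(1-t)\theta^j$. Moreover,

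$$
\|h_j\|\,\|y_{j+1}-y_j\|=\theta^j\,\frac{\rho^2+1-2\rho\kappa_0}{\rho-\kappa_0}=\theta^j\left(\rho-\frac{\psi(\kappa_0)}\rho\right)=q't\theta^j,
$$

where the last step uses (2.4). This proves (4.2).

For $l=k-j\notin\{0,1\}$, substitution gives

$$
\frac{h_j^\top y_k}{\theta^k}=\frac{\nu\,S(l)}{\rho-\kappa_0},\qquad S(l)=(\rho/\theta)^l\,\kappa^{l^2}\big(\rho-\kappa^{1-2l}\big).
$$

Regard $l$ as a real variable. The last factor of $S$ is concave and decreasing. Thus $S$ is positive and log-concave on a half-line, and nonpositive elsewhere. The choice of $\kappa$ gives $S(0)=S(1)=\rho-\kappa>0$. It follows that $S(l)\le\rho-\kappa<\rho-\kappa_0$ outside $[0,1]$. This proves (4.3) with $\mu=\max\{\nu,(1-t)/\theta\}$, where the second term covers $l=1$.

Finally, the coefficients of $a$ in the basis $u_j,u_{j+1}$ are $O(\|a\|)$. Since $\kappa^{l^2}+\kappa^{(l-1)^2}\le C(\theta/\rho)^l$ for all integers $l$, we obtain (4.4). ∎

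The last ingredient describes CG on a quadratic valley with a constant slope.

**Lemma 4.4 (Two-Step Cycle).** *There are a matrix $D=\operatorname{diag}(\omega_1,\dots,\omega_r)\succ0$, a nonempty open set $\mathcal U\subset\mathbb R^r$, and a smooth map $\Psi:\mathcal U\to\mathcal U$ with $\Psi\circ\Psi=\mathrm{id}$ such that the following holds. For $\zeta\in\mathcal U$, CG applied to $A=\operatorname{diag}(0,D)$ and $g=(1,\zeta)$ takes $r$ steps without breakdown, all its relative residuals exceed $1/\sqrt3$, and its output satisfies $g+A\Delta=(1,\Psi(\zeta))$.*

*Proof.* Take distinct positive nodes $\omega_l$, and let $\pi_l$ be their Lagrange basis polynomials. Each $\pi_l(0)$ is nonzero. If $\omega_1\to0$ with the other nodes fixed, then $\sum_l|\pi_l(0)|\to1$. We fix nodes for which this sum is less than $2$.

For vectors with nonzero entries, define $\Psi(\zeta)_l=-\pi_l(0)/\zeta_l$. This map is an involution. Let $\mathcal U$ consist of those vectors for which $\|\zeta\|^2<2$ and $\|\Psi(\zeta)\|^2<2$. It contains the vector with entries $|\pi_l(0)|^{1/2}$.

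A nonzero polynomial of degree less than $r$ cannot vanish at all the nodes, so $A$ is positive definite on $\mathcal K_r(A,g)$. Every residual has first entry $-1$, while $\|g\|^2<3$. Hence there is no breakdown, and the relative residuals exceed $1/\sqrt3>\tau$.

After $r$ steps, $g+A\Delta=(1,\zeta^+)$ is orthogonal to each vector $\pi_l(A)g$. This reads $\pi_l(0)+\zeta_l\zeta_l^+=0$, so $\zeta^+=\Psi(\zeta)$. ∎

### 4.2. Problem Description

We first build an instance with $J^\top J=K^2I$ and $\|x_0\|<21$, where $K$ is large. It will be rescaled at the end.

**Parameters.** Fix $\zeta^*\in\mathcal U$, and fix $\delta>0$ with $(1+\delta)\mu<1$ and $(1+\delta)\gamma<\gamma'$. Set

$$
\eta=\frac{\theta^K}{K^3},\qquad\lambda_i=\frac{2^{-i}\beta_0K^2}{\eta},\qquad g_j=(1+\delta)h_j,\qquad\Gamma=\|g_K\|.
$$

Then $\Gamma$ is a constant multiple of $G_K$. As long as no trial has been rejected, the shift at iteration $i$ is $\beta_iM=\lambda_iI$. Let

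$$
i_0=\min\{i:\lambda_i\le1\},\qquad W=\lceil3\log_2(1/G_K)\rceil,\qquad N=i_0+W+1.
$$

These integers are positive and $O(K)$, and $\lambda_i\le G_K^3$ for $i\ge N$.

Extend the space of Lemma 4.3 by orthonormal vectors $e_0,e_1,\dots,e_r$ orthogonal to it, so that $n=K+r+3$. We identify $Z=\operatorname{span}(e_1,\dots,e_r)$ with the space $\mathbb R^r$ of Lemma 4.4. Let $\Pi_j$ be the orthogonal projector onto

$$
V_j=\operatorname{span}(u_j,u_{j+1},e_1,\dots,e_{r-2}).
$$

The estimate (4.4) remains valid for $a\in V_j$.

By (4.2), Lemma 4.2 applies to $g_j$ and $y_{j+1}-y_j$ in $V_j$ and yields a matrix $A_j$. These configurations agree up to scaling and isometry. We can therefore take $A_j$ to be $\theta^j\rho^{-2j}$ times an isometric copy of one fixed positive definite $r\times r$ matrix.

**Planned iterates.** Define

$$
v_N=0,\qquad v_i=2-\frac{i-i_0}{W}\quad(i_0\le i<N),\qquad v_i=v_{i+1}+\frac9{\lambda_i}\quad(i<i_0).
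$$

Since $1<\lambda_{i_0-1}\le2$, we have $6.5\le v_i<20$ for $i<i_0$. The planned iterates are

$$
\bar x_i=y_0+v_ie_0\quad(0\le i\le N),\qquad\bar x_{N+j}=y_j\quad(0\le j\le K).
$$

In particular, $\|\bar x_0\|<21$.

**Blocks.** Suppose we are given a center $y$, a value $F_0$, a vector $g$, and a positive semidefinite matrix $H$ of rank at most $r$. Write $\eta H=\frac1r\sum_{l=1}^rs_ls_l^\top$, where $s_l\in\operatorname{col}(H)$ and $\|s_l\|^2\le r\eta\|H\|$. The associated *block* is

$$
F(x)=F_0+g^\top(x-y)+\eta\log\left(\frac1r\sum_{l=1}^r\cosh\frac{s_l^\top(x-y)}\eta\right). \tag{4.5}
$$

It has the form (1.1) with the $2r$ rows $g\pm s_l$. Its value, gradient, and Hessian at $y$ are $F_0$, $g$, and $H$. Its last term lies between $0$ and $\max_l|s_l^\top(x-y)|$.

Let $\phi(v)=v^2+3v$. We assign blocks to the iterations as follows.

| Stage | Iteration | Center | Value | Gradient | Hessian |
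|---|---|---|---|---|---|
| Warm-up | $i<i_0$ (one block) | $3e_0$ | $\phi(3)$ | $9e_0$ | $0$ |
| Warm-up | $i_0\le i<N$ | $\bar x_i$ | $\phi(v_i)$ | $\phi'(v_i)e_0$ | $\big(\frac{\phi'(v_i)}{v_i-v_{i+1}}-\lambda_i\big)e_0e_0^\top$ |
| Spiral | $i=N+j$, $0\le j<K$ | $y_j$ | $\theta^j$ | $g_j$ | $A_j-\lambda_i\Pi_j$ |
| Valley | $i\ge N+K$ (one block) | $y_K-\eta\Gamma D^{-1}\zeta^*$ | $\theta^K$ | $g_K$ | $D/\eta$ on $Z$, zero on $Z^\perp$ |

The warm-up Hessians are positive semidefinite because $\phi'(v_i)\ge5$, $v_i-v_{i+1}\le1$, and $\lambda_i\le1$ for $i_0\le i<N$. The spiral Hessians are positive semidefinite for large $K$ because $A_j\succeq cG_K^2\Pi_j$ and $\lambda_i\le G_K^3$.

In the warm-up blocks, $\|s_l\|=O(\sqrt{\eta K})$. In the $j$th spiral block,

$$
s_l\in V_j,\qquad\|s_l\|\le C\sqrt{\eta\theta^j}\,\rho^{-j}\le CK^{-3/2}G_j. \tag{4.6}
$$

In the valley block we take $s_l=\sqrt{r\omega_l}\,e_l$. So far there are $O(K)$ rows, each of norm $O(1)$.

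**Additional rows.** To place the minimizer, we add the linear function $a_*^\top x$, where

$$
a_*=-\sum_F\exp(F(0)/\eta)\,\nabla F(0)
$$

and the sum runs over the blocks in the table. The proof of Lemma 4.5 shows that $\|a_*\|\le\exp(-cK^3)$. The matrix $J_1$ of all rows so far thus satisfies $J_1^\top J_1\preceq K^2I$.

Write $K^2I-J_1^\top J_1=2\sum_{l=1}^nw_lw_l^\top$, and add the $2n$ padding functions $\pm w_l^\top x-3K\rho^K$. Counting each added function as a block, we define

$$
f(x)=\eta\log\sum_F\exp(F(x)/\eta).
$$

This is a problem (1.1) with $J^\top J=K^2I$ and $m,n=O(K)$.

### 4.3. Analysis of the Iterates

Call a quantity *negligible* if its norm is at most $\exp(-cK^3)$. A negligible quantity remains negligible after multiplication by $\exp(O(K^2))$. We say that a block $F$ *dominates* at $x$ if it exceeds every other block there by at least $c\theta^K=cK^3\eta$.

The derivatives of $f$ and of the blocks, of orders one to three, are bounded everywhere by $\exp(O(K))$. Also,

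$$
f-F=\eta\log\Big(1+\sum_{F'\ne F}\exp\big((F'-F)/\eta\big)\Big).
$$

Hence $f-F$, its gradient, and its Hessian are negligible wherever $F$ dominates.

**Lemma 4.5 (Dominant Blocks).** *For large $K$, the origin minimizes $f$, and $f(0)\le\eta$. For $0\le i\le N+K$, the block assigned to iteration $i$ dominates at $\bar x_i$.*

*Proof.* The warm-up blocks depend only on $v=e_0^\top x$. For $0\le v\le20$ they agree, up to $O(\sqrt{\eta K})$, with tangents of $\phi$. These tangents are

$$
\phi(v)-(v-a)^2,\qquad a\in\{3,v_{i_0},\dots,v_{N-1}\}\subset[1,3]. \tag{4.7}
$$

In particular, the warm-up blocks are at most $-1/2$ when $v=0$.

The spiral and valley blocks do not depend on $v$. Denote them by $F^{(j)}$, $0\le j\le K$. By (4.2)–(4.4) and (4.6),

$$
F^{(j)}(0)\le-\delta\theta^j+CK^{-3/2}\theta^j, \tag{4.8}
$$

$$
F^{(j)}(y_k)\le(1+\delta)\mu\theta^k-\delta\theta^j+CK^{-3/2}(\theta^j+\theta^k)\qquad(k\ne j). \tag{4.9}
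$$

For $j=K$ we have used that the last term of (4.5) is $O(\eta\Gamma)$ at these points.

By (4.8), all blocks in the table are at most $-c\theta^K$ at the origin, so $a_*$ is negligible. The contributions of the padding functions to $\nabla f(0)$ cancel in pairs, and $a_*$ cancels the remaining contributions. Thus $\nabla f(0)=0$ and $f(0)=\eta\log(1+o(1))\le\eta$.

The planned iterates lie in the ball of radius $2\rho^K$. On this ball, $a_*^\top x$ is negligible and the padding functions are less than $-1$.

At $y_k$, the assigned block is at least $\theta^k$. It dominates by (4.9), since $(1+\delta)\mu<1$.

At a warm-up point, the assigned block is at least $4$, while every $F^{(j)}$ is at most $1$. By (4.7), it exceeds the other warm-up blocks by at least $W^{-2}-O(\sqrt{\eta K})$. This is larger than $\theta^K$ for large $K$. ∎

**Lemma 4.6 (Following the Spiral).** *Let $K$ be large and $\|x_0-\bar x_0\|<\exp(-K^3)$. Then no trial is rejected in the first $N+K$ iterations, and $x_i-\bar x_i$ is negligible for $i\le N+K$.*

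*Proof.* First consider the ideal step at $\bar x_i$, computed from the assigned block with the shift $\lambda_iI$.

During the warm-up, the gradient is a multiple of $e_0$, which is an eigenvector of the shifted Hessian. CG stops after one step with zero residual and returns $(v_{i+1}-v_i)e_0$.

On the spiral, the shifted Hessian is $A_j+\lambda_i(I-\Pi_j)$. CG stays in $V_j$, takes $r$ steps, and returns $y_{j+1}-y_j$. Before the last step, its relative residuals exceed $\tau$ by a fixed amount.

Thus the ideal step is always $\bar x_{i+1}-\bar x_i$. Evaluate the assigned blocks at its two endpoints, and divide the decrease by $P=-g^\top\Delta$. This ratio is

- at least $1-1/(9\cdot4.5)$ for $i<i_0$;
- equal to $1-1/(W\phi'(v_i))\ge4/5$ for $i_0\le i<N-1$;
- equal to $(4-1)/5=3/5$ for $i=N-1$;
- equal to $\gamma'/(1+\delta)$ on the spiral, up to $o(1)$ in its last step.

Each ratio exceeds $\gamma$ by a fixed amount, and $P\ge\exp(-O(K))$ in every case.

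We now argue by induction for the actual run. Suppose that no trial has been rejected before iteration $i$ and that $\chi_i=\|x_i-\bar x_i\|\le\exp(-K^2)$. By Lemma 4.5, the gradient and shifted Hessian at $x_i$ differ from the ideal ones by at most $\exp(O(K))(\chi_i+\exp(-cK^3))$.

In the ideal CG steps, all quantities are at most $\exp(O(K))$ and all denominators are at least $\exp(-O(K))$. There are at most $r$ steps, so (2.1) amplifies the perturbation by at most $\exp(O(K))$. Because of the fixed margins above, the residual tests and the Armijo test have the same outcomes as for the ideal step. Moreover,

$$
\chi_{i+1}\le\exp(CK)\big(\chi_i+\exp(-cK^3)\big),
$$

with constants independent of $i$. Since $N+K=O(K)$, this recursion keeps $\chi_i$ negligible, which closes the induction. ∎

**Lemma 4.7 (Stalling in the Valley).** *Under the assumptions of Lemma 4.6, there is a constant $c_0>0$ such that, for $N+K\le i\le N+K+c_0\Gamma^{-2}$, no trial is rejected and $f(x_i)\ge\theta^K-\eta$.*

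*Proof.* Let $\mathcal B\subset\mathcal U$ be a closed ball centered at $\zeta^*$, and let $\mathcal N\subset\mathcal U$ be a compact neighborhood of $\mathcal B\cup\Psi(\mathcal B)$. Every point has a unique representation

$$
x=y_K+\eta\Gamma\left(\sigma\frac{g_K}{\Gamma}+D^{-1}(\zeta-\zeta^*)\right)+w,\qquad \sigma\in\mathbb R,\quad\zeta\in Z,\quad w\perp g_K,Z .
$$

Let $\Omega$ be the set on which $|\sigma|\le\Gamma^{-2}$, $\zeta\in\mathcal N$, and $\|w\|\le\eta$.

We first show that the valley block $F$ dominates on $\Omega$. A row $a$ of the $j$th spiral block lies in $V_j$ and has norm $O(G_j)$, so (4.4) gives $|a^\top g_K|\le C\Gamma^2$. The same bound holds directly for the warm-up and valley rows. Hence, on $\Omega$, each block in the table differs from its value at $y_K$ by $O(\eta)$. Furthermore, $\Omega$ lies in the ball of radius $2\rho^K$, since $\eta/\Gamma=O(\rho^K/K^3)$. Dominance now follows from Lemma 4.5.

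Put $\xi=D^{-1}\zeta$. Then $(\sigma,\xi)$ are orthogonal coordinates with unit of length $\eta\Gamma$, and on $\Omega$,

$$
\frac{F(x)-\theta^K}{\eta\Gamma^2}=\sigma+\frac1{\Gamma^2}\log\left(\frac1r\sum_l\cosh\big(\Gamma\sqrt{r\omega_l}\,\xi_l\big)\right)=\sigma+\frac12\xi^\top D\xi+O(\Gamma^2). \tag{4.10}
$$

The remainder depends only on $\xi$, and its first two derivatives are also $O(\Gamma^2)$. In these units the shift is $\eta\lambda_iI$, with $\eta\lambda_i=O(\Gamma^3)$, as long as no trial has been rejected. The gradient and shifted Hessian of $F$ are therefore within $O(\Gamma^2)$ of the pair in Lemma 4.4.

The denominators in (2.1) for that pair are bounded below on the compact set $\mathcal N$. Hence CG takes $r$ steps, and its scaled output is within $O(\Gamma^2)$ of the output in Lemma 4.4. The step computed from $F$ leaves $w$ unchanged. The step computed from $f$ differs from it by a negligible vector, uniformly on $\Omega$. A trial step from a point of $\Omega$ thus gives

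$$
\sigma^+=\sigma+O(1),\qquad\zeta^+=\Psi(\zeta)+O(\Gamma^2),\qquad\|w^+-w\|\le\exp(-cK^3). \tag{4.11}
$$

For the quadratic in (4.10), a CG step decreases the value by exactly $P/2$, and $P$ is bounded below on $\mathcal N$. Since $\gamma<1/2$, the actual trial is accepted whenever its endpoint also lies in $\Omega$.

At iteration $N+K$, the quantities $\sigma$, $\zeta-\zeta^*$, and $w$ are negligible by Lemma 4.6. As $\Psi$ is a smooth involution, two steps of (4.11) change $\zeta$ by $O(\Gamma^2)$. The errors therefore accumulate additively. As long as the preceding iterates lie in $\Omega$, the point reached after $k\ge1$ further steps satisfies $|\sigma|\le Ck$ and $\|w\|\le(k+1)\exp(-cK^3)$. Its coordinate $\zeta$ is within $Ck\Gamma^2$ of $\zeta^*$ for even $k$, and of $\Psi(\zeta^*)$ for odd $k$.

For a small constant $c_0$, these bounds keep the point in $\Omega$ for all $k\le c_0\Gamma^{-2}+1$, because $\Gamma^{-2}=\exp(O(K))$. By induction, all these trials are accepted. Finally, the first equality in (4.10) gives $f\ge F\ge\theta^K-\eta$ on $\Omega$. ∎

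*Proof of Theorem 4.1.* The objective decreases along the run. By Lemmas 4.5–4.7, for large $K$,

$$
f(x_i)-f(0)\ge(K^3-2)\eta>\eta\qquad\text{for all }i\le c(\rho/\theta)^{2K},
$$

and none of these iterations has a rejected trial. This holds on an open set of initial guesses of norm less than $21$.

It remains to normalize the instance. Given a small $\tilde\eta$, let $K$ be the largest integer with $21K^4\theta^{-K}\le1/\tilde\eta$. Set $\Lambda=\eta/(K\tilde\eta)\ge21$ and

$$
\tilde J=J/K,\qquad\tilde b=b/(K\Lambda),\qquad\tilde x=x/\Lambda .
$$

The objective (1.1) with data $(\tilde J,\tilde b,\tilde\eta)$ is $\tilde f(\tilde x)=(\tilde\eta/\eta)f(x)$. Its Hessian and its matrix $\tilde M$ are both $\Lambda/K$ times the original ones. LSEMINK with the same parameters therefore produces the iterates $x_i/\Lambda$.

We have $\tilde J^\top\tilde J=I$, $\|\tilde x_0\|<1$, and

$$
K=(1+o(1))\frac{\log(1/\tilde\eta)}{-\log\theta}.
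$$

By (4.1), $c(\rho/\theta)^{2K}\ge\tilde\eta^{-2-\alpha'}$ for all sufficiently small $\tilde\eta$. ∎

## 5. Conclusion

For parameters satisfying (2.2), LSEMINK needs $\eta^{-2-\alpha+o(1)}$ iterations in the worst case to solve a normalized log-sum-exp problem to accuracy $\eta$. The stopping rule of the Krylov solver suffices to make this bound polynomial, and together with the Armijo parameter it determines the degree. For the settings $r=20$ and $\tau=10^{-3}$ of [9], we have $q>4358$, so the degree exceeds $8700$ for every $\gamma<1/2$. Since $J^\top J=I$ in the example, the slow convergence is not caused by an ill-conditioned linear model, and replacing $M$ by $I/\eta$ does not remove it.

These are asymptotic worst-case statements in exact arithmetic, and they do not conflict with the good performance reported in [9]. The open set of initial guesses that we construct is very small, and we make no claim about typical data or floating-point runs. Exact Newton solves, preconditioned CG, and parameters outside (2.2) are not covered by our theorems.
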